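# Overfitted Teachers Are Easy to Distill

Claude

*Autonomous unpublished manuscript*

**Abstract.** Distillation is thought to help by making the student's optimization problem easier. We show that the gain from a single, fully trained teacher can be an arbitrarily large power of the dimension, and that it comes from the teacher's sampling error. For two-layer networks fit to $n$ noisy labels on $d$-dimensional Gaussian inputs, we prove that every stationary point of the training loss exposes its features in its average Hessian, with strength about $\sqrt{d/n}$. This holds for arbitrary regression functions, and it lets a student distill the teacher in polynomial time from about $n$ one-bit predictions. For single-index targets with information exponent $k$, we prove that a student trained by stochastic gradient descent needs $\min\{n,d^{k-1}\}$ steps, up to logarithmic factors. A teacher fit to $O(d)$ examples is thus distilled in nearly linearly many steps, while the Bayes predictor obeys the same lower bound as the raw labels.

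## 1 INTRODUCTION

In knowledge distillation, a small student learns from the predictions of a trained teacher (Ba and Caruana, 2014; Hinton et al., 2015). Experiments suggest that the benefit is largely one of speed, since supervised training catches up when given enough data (Busbridge et al., 2025). They also show that a more accurate teacher can produce a worse student (Cho and Hariharan, 2019).

Xie, Schmidt, and Duchi (2026) formalize the first observation. In generalized linear models and in rank-1 matrix approximation, they prove that distillation keeps the optimum fixed and speeds up gradient methods. Direct training is already efficient in both models, and they ask what happens on harder landscapes. Their first model has two kinds of teacher, the population risk minimizer and the empirical risk minimizer, and the two behave alike.

We show that on hard landscapes these two teachers behave very differently. A population minimizer can inherit all the computational hardness of the labels. An empirical minimizer cannot, because fitting label noise destroys the cancellations that hide its features. We prove the following.

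- **Every stationary teacher exposes its features.** For an arbitrary regression function, all stationary points of the empirical risk have a first layer with smallest singular value at least $\sqrt{d/n}$, up to a power of $\log(n/d)$. They therefore satisfy a reverse Poincaré inequality (Theorem 3.1).
- **Distillation in polynomial time.** Any such teacher can be distilled into any low-dimensional student class from $\widetilde O(n)$ predictions on random inputs (Theorem 3.2). With a wide enough teacher, the student is also nearly optimal for the true labels (Corollary 3.3).
- **The number of SGD steps.** For single-index targets, stochastic gradient descent (SGD) needs $\widetilde\Theta(\min\{n,d^{k-1}\})$ steps (Theorems 4.1 and 4.2). Below the cap $d^{k-1}$, the student's training time is inversely proportional to the teacher's excess risk. The dependence on $n$ also appears in a statistical query lower bound (Theorem 4.3).

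## 2 PRELIMINARIES

### 2.1 Knowledge Distillation

Inputs are $x\sim\mathcal N(0,I_d)$, labels are $y\in\{-1,1\}$, and $f^*(x)=\mathbb E[y\mid x]$. A teacher $\hat f$, bounded by a constant $R\ge1$, is fit to $n$ independent labeled examples. As in Xie et al. (2026), we take the teacher as given and study pure distillation, in which the student never sees a true label.

The student receives fresh independent pairs $(x,y')$ with
$$x\sim\mathcal N(0,I_d),\qquad |y'|\le R,\qquad \mathbb E[y'\mid x]=\hat f(x).$$
This covers soft labels $y'=\hat f(x)$ and one-bit labels $y'=\pm R$ sampled from the teacher. The student cannot choose inputs or read the teacher's weights. The supervised and distillation objectives of a student $s$ are
$$L_S(s)=\tfrac12\mathbb E(s(x)-y)^2,\qquad L_S'(s)=\tfrac12\mathbb E(s(x)-\hat f(x))^2.$$

#### 2.1.1 Related Work

Several analyses attribute the benefit of distillation to reduced variance (Menon et al., 2021; Safaryan et al., 2023; Morad et al., 2026; Xie et al., 2026). In that account, the teacher's error is a cost. Our speedup is caused by this error, and it persists for one-bit labels.

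The closest work is Panigrahi et al. (2025). For sparse parity, they show that an intermediate checkpoint of the teacher has low-degree correlations that accelerate the student. They also show that one-shot distillation from a very accurate teacher is slow. The idea that a teacher helps through low-degree components is theirs. We prove that such components are present in *converged* teachers, for arbitrary targets, and we determine their size.

Two-layer networks are hard for gradient-type queries in the worst case (Diakonikolas et al., 2020). Efficient learners often assume nondegenerate weights or a nondegenerate average Hessian (Awasthi et al., 2021; Damian et al., 2022). Others randomly perturb the weights or inputs (Awasthi et al., 2021; Cornacchia et al., 2025). We derive nondegeneracy from training itself, simultaneously at all stationary points. Appendix A discusses further work and the tools we borrow.

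### 2.2 Two-Layer Teachers

A teacher of width $r$ has parameters $\theta=(a,W)$, where $W$ has rows $w_1,\dots,w_r$:
$$f_\theta(x)=\sum_{j=1}^r a_j\sigma_j(w_j^Tx),\qquad \Theta=\{\theta:\ \|a\|_1\le R,\ \|w_j\|=1\text{ for all }j\}.$$
Its population and empirical objectives are
$$L_T(\theta)=\tfrac12\mathbb E(f_\theta(x)-y)^2,\qquad L_T^n(\theta)=\frac1{2n}\sum_{i=1}^n(f_\theta(x_i)-y_i)^2.$$
We have $\nabla_{w_j}L_T^n=a_jg_j$, where
$$g_j(\theta)=\frac1n\sum_{i=1}^n(f_\theta(x_i)-y_i)\,\sigma_j'(w_j^Tx_i)\,x_i .$$
Neuron $j$ is *active* if $a_j\ne0$. The following two assumptions hold throughout.

**Assumption 2.1 (Label noise).** There is $\nu\in(0,1)$ such that $|f^*(x)|\le1-\nu$ for all $x$.

**Assumption 2.2 (Activations).**

1. For some $A\ge1$, we have $\|\sigma_j^{(p)}\|_\infty\le A^pp!$ for all $j$ and all $p\ge0$.
2. $\mathbb E\sigma_j''(Z)\ne0$ for all $j$, where $Z\sim\mathcal N(0,1)$.
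3. In every dimension, the functions $x\mapsto\sigma_j'(w^Tx)$, indexed by pairs $(j,w)$ with $\|w\|=1$, are linearly independent.

Assumption 2.1 says that the label variance is bounded away from zero. It places no structure on $f^*$. Assumption 2.2 holds for $\sigma_j=\tanh(\cdot+b_j)$ whenever the $|b_j|$ are distinct and nonzero (Appendix B.1). In particular, it holds almost surely for a tanh network whose biases are frozen at a Gaussian initialization.

#### 2.2.1 Notation

We write
$$\rho=\sqrt{d/n},\qquad \ell=\log(n/d).$$
Norms and inner products of functions are those of $L^2(\mathcal N(0,I_d))$. The smallest singular value of a matrix is $s_{\min}$, and $P_U$ is the orthogonal projection onto $U$. Positive constants $c,C$ may change from line to line. They depend on the fixed ingredients of the model, such as $r,R,\nu$ and the activations, but never on $d$ or $n$. A subscript marks further dependence.

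## 3 ARBITRARY LABEL DISTRIBUTIONS

This section describes the stationary points of $L_T^n$ and then uses that description to distill them. The proofs are in Appendix B.

### 3.1 Stationary Teachers

**Theorem 3.1 (Stationary teachers expose their features).** *Let $d\ge C$ and $n\ge Cd$, and set $\rho_*=\rho/\ell^{16r}$. With probability at least $1-Ce^{-d}$, the following holds for every $\theta\in\Theta$ such that*
$$\|(I-w_jw_j^T)\,g_j(\theta)\|\le\rho_*\quad\text{for all active }j. \tag{1}$$
*The active rows of $W$ form a matrix with $s_{\min}\ge\rho_*$. Moreover,*
$$\big\|\mathbb E[\nabla^2f_\theta(x)]\,u\big\|^2\ \ge\ c\,\rho_*^2\ \mathbb E\big(u^T\nabla f_\theta(x)\big)^2\qquad\text{for all }u\in\mathbb R^d. \tag{2}$$
*The constants do not depend on $f^*$.*

Every global minimizer, local minimizer, and saddle point of $L_T^n$ on $\Theta$ satisfies (1). Inequality (2) says that any direction on which the teacher depends is visible in its degree-two Hermite coefficient. When $n$ is proportional to $d$, the factor $\rho_*$ is a constant.

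The theorem fails for population minimizers. Section 4 gives nonconstant ones with $\operatorname{rank}W=1$ and $\mathbb E\nabla^2f_\theta=0$. In the same examples, the empirical minimizer has $s_{\min}(W)\le C\rho$, so the rate is optimal up to the power of $\ell$.

The proof rests on a count of dimensions. Stationarity imposes about $rd$ equations, and label noise perturbs them by a vector of norm about $\rho$. A rank-deficient $W$ has only about $(r-1)d$ parameters with which to solve them. The obstacle is that the population gradient is arbitrary and can be much larger than $\rho$. A direct union bound over parameters at scale $\rho$ would give only a bound of order $\rho^r$. We instead cover the *graph* of the rescaled population gradient, which lies close to an algebraic set of low degree.

### 3.2 Distillation in Polynomial Time

Fix $m$ and a set $\mathcal S_0$ of functions $\mathbb R^m\to[-1,1]$ that is totally bounded in $L^2(\mathcal N(0,I_m))$. The associated *student class* is
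$$\mathcal S=\{x\mapsto s_0(Vx):\ s_0\in\mathcal S_0,\ V\in\mathbb R^{m\times d},\ VV^T=I_m\}.$$
Examples are halfspaces, and uniformly Lipschitz bounded networks of any depth with $m$ first-layer neurons.

**Theorem 3.2.** *Fix $\mathcal S_0$ and $\varepsilon>0$, and let $d\ge C$ and $n\ge Cd$. There is an algorithm that uses $N=C_\varepsilon\,n\,\ell^{32r}$ pairs $(x,y')$ and $O(Nd^2)$ operations, with the following guarantee. For every teacher $\hat f=f_\theta$ satisfying (2), with probability at least $1-C_\varepsilon e^{-c_\varepsilon d}$ it returns $s\in\mathcal S$ such that*
$$L_S'(s)\le\inf_{\mathcal S}L_S'+\varepsilon .$$

The algorithm estimates the teacher's average Hessian, takes its leading eigenspace, and solves a problem of constant dimension there. For a wide teacher, the guarantee transfers to the true labels.

**Corollary 3.3.** *Fix $\mathcal S_0$, $\nu$, and $\varepsilon>0$. There are a tanh architecture and a constant $C_\varepsilon$, both independent of $d$ and $f^*$, with the following property. Let the teacher be any minimizer of $L_T^n$, where $n=\lceil C_\varepsilon d\rceil$. With probability at least $1-C_\varepsilon e^{-c_\varepsilon d}$, using $O(d)$ one-bit teacher labels and $O(d^3)$ operations, one obtains $s\in\mathcal S$ with*
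$$L_S(s)\le\inf_{\mathcal S}L_S+\varepsilon .$$

Compare this with learning halfspaces from the true labels. A statistical query algorithm with excess error $\varepsilon$ needs either tolerance $d^{-\Omega(1/\varepsilon^2)}$ or $2^{d^{\Omega(1)}}$ queries (Diakonikolas et al., 2021). This remains true under Assumption 2.1, because replacing each label by a fair coin with probability $1/2$ only halves excess errors. The hard computation takes place when the teacher is fit. The corollary shows that the teacher's sampled predictions always pass the result on.

## 4 SINGLE-INDEX TARGETS

We now train the student by ordinary SGD and determine its running time. The proofs are in Appendix C.

**Assumption 4.1 (Target).** There is a unit vector $v$ such that $f^*(x)=\phi(v^Tx)$. Here $\phi=\sum_ja_j^*\sigma_j$, every $a_j^*$ is nonzero, and $\|a^*\|_1<R$. The *information exponent* $k$ of $\phi$, which is the least positive degree of a nonzero Hermite coefficient, is at least $3$.

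The population teacher is then $\theta^*=(a^*,\mathbf 1v^T)$, and it equals the Bayes predictor. An *empirical teacher* is any first-order critical point $\hat\theta$ of $L_T^n$ on $\Theta$ with
$$L_T^n(\hat\theta)\le L_T^n(\theta^*)+c_*,$$
where $c_*$ is a small constant fixed in Appendix C.2. This includes every empirical risk minimizer. It also includes every critical point reached by a descent method started at $\theta^*$.

The student is a single neuron $\psi(u^Tx)$ with $\|u\|=1$. Let $F(t)=\mathbb E[\phi(Z)\psi(Z_t)]$, where $Z$ and $Z_t$ are standard normal with correlation $t$.

**Assumption 4.2 (Student).** The function $\psi$ and its first three derivatives are bounded and continuous. Also $\mathbb E\psi'(Z)=0$, $\mathbb E\psi''(Z)\ne0$, and $F'(t)\ge ct^{k-1}$ on $[0,1]$.

The last condition says that the supervised loss decreases as $u$ turns toward $v$, as in Ben Arous et al. (2021). For every target, $\psi=\phi+\tau\cos$ satisfies the assumption when $\tau>0$ is small.

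Starting from a uniformly random unit vector $u_0$, the student runs spherical SGD with one fresh example per step:
$$u_{t+1}=\frac{u_t+\eta G_t}{\|u_t+\eta G_t\|},\qquad G_t=\big(y_t'-\psi(u_t^Tx_t)\big)\,\psi'(u_t^Tx_t)\,(I-u_tu_t^T)x_t. \tag{3}$$
For $\varepsilon\in(0,1/2]$, define
$$T_\varepsilon=\min\{t:\ v^Tu_t\ge1-\varepsilon\}.$$
At time $T_\varepsilon$, the best linear combination of the $r$ features $\sigma_j(u_t^Tx)$ has excess risk $O(\varepsilon)$. What remains is a convex problem of constant dimension.

### 4.1 Convergence Analysis

Theorems 4.1–4.3 hold for all empirical teachers at once, on an event of probability at least $1-Ce^{-cd}$ over the teacher's data.

**Theorem 4.1 (Upper bound).** *Let $d\ge C_\varepsilon$ and $n\ge C_\varepsilon d$. Set $\mu=\rho+d^{-(k-2)/2}$ and $\eta=c_\varepsilon\mu/(d\log d)$. With probability at least $1/5$ over the student's initialization and examples,*
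$$T_\varepsilon\le C_\varepsilon\min\{n,d^{k-1}\}\log^2d .$$

**Theorem 4.2 (Lower bound).** *Let $d\ge C$ and $n\ge Cd$. Allow any step sizes in $(0,d^{-1/2}]$, each chosen as a function of the past. With probability at least $1-1/d$,*
$$T_{1/2}\ge c\,\min\Big\{\frac n{\log d},\ \frac{d^{k-1}}{\log^{2k-3}d}\Big\}.$$
*For the population teacher and for the true labels, the same bound holds with $n=\infty$.*

The reason for these rates is geometric. Under the true labels, the student starts on a plateau that is flat to order $k$. The empirical teacher's neurons are displaced from $v$ by about $\rho$, in linearly independent directions. These displacements give the plateau negative curvature of order $\rho$, along a direction that has constant overlap with $v$. SGD needs about $d/\rho^2=n$ steps to follow it.

The teacher's excess risk is of order $d/n$ (Lemma C.1). For $n\le d^{k-1}$, the two theorems therefore give
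$$(\text{student's steps})\times(\text{teacher's excess risk})=\widetilde\Theta(d).$$

Tanh networks realize arbitrarily large exponents $k$ (Appendix C.1). On these targets, SGD needs $\widetilde\Omega(d^{k-1})$ steps with the true labels or with a perfect teacher. Fine-tuning the perfect teacher to stationarity on $Cd$ noisy labels makes it less accurate, and reduces the student's cost to $O(d\log^2d)$ steps.

### 4.2 Other Student Algorithms

A *correlational query* with tolerance $\tau$ specifies a function $q$ with $\|q\|\le1$ and receives $\mathbb E[y'q(x)]$ to within $\tau$. For one-bit labels, every statistical query reduces to one of this form.

**Theorem 4.3.** *Fix $K$, and let $d\ge C_K$ and $n\ge Cd$. Rotate the target and the teacher by the same uniformly random rotation. Consider an algorithm that makes at most $d^K$ correlational queries with tolerance*
$$\tau=C_K\Big(\sqrt{\frac{\log d}{n}}+\Big(\frac{\log d}{d}\Big)^{k/4}\Big).$$
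*There is a valid oracle against which the algorithm finds a unit vector $u$ with $v^Tu\ge1/2$ with probability at most $1/d$. For the population teacher and for the true labels, the same holds with $n=\infty$.*

A tolerance $\tau$ is conventionally compared with $\tau^{-2}$ samples. In this sense, the sample size in Theorem 3.2 is optimal up to logarithms for all $n\le d^{k/2}$.

## 5 CONCLUSION

A teacher fit to finitely many noisy labels differs computationally from the predictor it estimates. Its features appear at degree two with strength about $\sqrt{d/n}$, and this quantity sets the cost of distillation. One mechanism thus accounts both for large speedups and for the slowness of more accurate teachers.

Our analysis has several limits. It uses Gaussian inputs, squared loss, smooth activations with frozen biases, and fresh unlabeled inputs for the student. The width and accuracy are fixed, and we do not track how the constants depend on them. We do not bound the cost of fitting the teacher. The student for arbitrary targets is spectral, and we analyze plain SGD only for single-index targets. Extending Theorem 3.1 to deep teachers and Theorem 4.1 to multi-index targets remains open.

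# Appendix

## A RELATED WORK CONTINUED

Stronger access to a function is known to bypass hardness. Chen et al. (2021) learn bias-free ReLU networks from their exact real outputs. Diakonikolas et al. (2024) learn multi-index models agnostically from chosen queries. Our student has only one noisy bit per random input. Sandbrink et al. (2026) find experimentally that teachers with dissimilar neurons are easier to learn, and Theorem 3.1 shows that training enforces a quantitative form of dissimilarity.

Several of our tools come from earlier work.

- Approximating a smooth map by a polynomial and then counting components is the method of Yomdin and Comte (2004). Lemma B.3 follows the grid arguments of Wongkew (1993) and Zhang and Kileel (2023). We give a proof because we need a prefactor that is only exponential in the ambient dimension.
- Lemma B.1 is a uniform gradient bound in the style of Mei et al. (2018).
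- The estimator in Theorem 3.2 is that of Li (1992).
- Corollary 3.3 uses the fact that a loss minimizer has a residual nearly uncorrelated with simple tests (Trevisan et al., 2009; Błasiok et al., 2024). Casacuberta et al. (2026) study how this property relates to agnostic learning.
- The decomposition of SGD into drift and martingale terms, and the rate $d^{k-1}$ for true labels, are due to Ben Arous et al. (2021). The term $d^{-k/4}$ in Theorem 4.3 is the bound of Damian et al. (2022). The dependence on $n$ is the new part of Section 4.

## B DEFERRED PROOFS FOR SECTION 3

### B.1 Assumptions

Let $\sigma_j=\tanh(\cdot+b_j)$, with the $|b_j|$ distinct and nonzero. Since $|\tanh z|\le1$ for $|\operatorname{Im}z|\le\pi/4$, Cauchy's estimates give part 1 of Assumption 2.2. Part 2 holds because $\tanh''$ is odd and is negative on $(0,\infty)$.

For part 3, suppose $\sum_ic_i\operatorname{sech}^2(w_i^Tx+b_{j_i})\equiv0$, with distinct pairs $(j_i,w_i)$ and nonzero $c_i$. Restrict to a generic line $x=te$. The slopes $\alpha_i=w_i^Te$ are then nonzero, and two slopes are equal only if the vectors are.

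Choose $i$ with $|\alpha_i|$ maximal. Term $i$ has a pole at $t=(-b_{j_i}+\mathrm i\pi/2)/\alpha_i$. If term $i'$ has the same pole, comparing imaginary and real parts gives $(\alpha_{i'},b_{j_{i'}})=\pm(\alpha_i,b_{j_i})$. This forces $i'=i$. The pole therefore cannot cancel, a contradiction.

For general activations, we use part 3 through the bound
$$\Gamma(W):=\big(\mathbb E[\sigma_i'(w_i^Tx)\sigma_j'(w_j^Tx)]\big)_{i,j}\ \succeq\ \kappa I_r, \tag{4}$$
valid for all $W$ with unit rows and a constant $\kappa>0$. To see this, rotate the rows into $\mathbb R^r$ and use continuity and compactness.

### B.2 Three Lemmas

Let $\bar g_j(\theta)$ be the expectation of $g_j(\theta)$ at fixed $\theta$. Let $\Delta(\theta)$ be the vector that lists $\nabla_a(L_T^n-L_T)(\theta)$ and all the differences $g_j(\theta)-\bar g_j(\theta)$.

**Lemma B.1 (Uniform fluctuations).** *Let $n\ge d$. With probability at least $1-Ce^{-d}$, for all $\delta\le1/2$ and all $\theta,\theta'\in\operatorname{conv}\Theta$ with $\|\theta-\theta'\|\le\delta$,*
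$$\|\Delta(\theta)\|\le C\rho,\qquad|L_T^n(\theta)-L_T(\theta)|\le C\rho,\qquad\|\Delta(\theta)-\Delta(\theta')\|\le C\rho\,\delta\log(1/\delta).$$

*Proof.* Fix $\theta,\theta'$ and a unit vector $e$, and let $e_j\in\mathbb R^d$ be its block corresponding to $g_j$. Before centering, one example's contribution to $e^T(\Delta(\theta)-\Delta(\theta'))$ is bounded in absolute value by
$$C\Big(\|a-a'\|+\sum_j|(w_j-w_j')^Tx|\Big)\Big(1+\sum_j|e_j^Tx|\Big).$$
This has subexponential norm at most $C\|\theta-\theta'\|$. Bernstein's inequality and a $1/2$-net of vectors $e$ give
$$\Pr\big[\|\Delta(\theta)-\Delta(\theta')\|>Cs\rho\|\theta-\theta'\|\big]\le e^{-sd}\qquad(s\ge1).$$

For $i\ge1$, take a $2^{-i}$-net $\mathcal N_i$ of $\operatorname{conv}\Theta$ of size at most $e^{Cid}$. Apply the display with $s=C'i$ to all pairs in $\mathcal N_i\cup\mathcal N_{i+1}$. The failure probabilities sum to at most $e^{-d}$. Chaining from the level where $2^{-i}\approx\delta$ gives the third bound.

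Bernstein's inequality also gives $\|\Delta(0)\|\le C\rho$, and the first bound follows. For the second, note that both losses equal $1/2$ at $a=0$, and integrate in $a$. ∎

Let $\Psi(\theta)=\big((I-w_jw_j^T)g_j(\theta)\big)_{j\le r}$, and let $\bar\Psi$ be the same expression with $\bar g_j$ in place of $g_j$.

**Lemma B.2 (Small balls).** *For $d\ge2r$, each fixed $\theta\in\Theta$, and all $t>0$,*
$$\Pr[\|\Psi(\theta)\|\le t\rho]\le(Ct)^{r(d-r)}+Ce^{-cn}.$$

*Proof.* By Assumption 2.1, we may generate the labels as follows. Put each index in a set $\mathcal I$ independently with probability $\nu$. For $i\in\mathcal I$, let $y_i$ be a fair coin. Otherwise, let $y_i$ have conditional mean $f^*(x_i)/(1-\nu)$.

Let $\Pi$ project onto a $(d-r)$-dimensional subspace orthogonal to all the $w_j$. Condition on $\mathcal I$, on the examples outside $\mathcal I$, and on $(y_i,(I-\Pi)x_i)$ for $i\in\mathcal I$. The vectors $\Pi x_i$ with $i\in\mathcal I$ remain independent standard Gaussians. Hence the $r\times(d-r)$ matrix with rows $\Pi g_j(\theta)$ has independent Gaussian columns, each with covariance $\Sigma/n$, where
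$$\Sigma=\frac1n\sum_{i\in\mathcal I}s_is_i^T,\qquad s_i=(f_\theta(x_i)-y_i)\big(\sigma_j'(w_j^Tx_i)\big)_{j\le r}.$$

By (4), $\mathbb E\Sigma\succeq\nu\kappa I$. The $s_i$ are bounded, so Hoeffding's inequality gives $\Sigma\succeq\nu\kappa I/2$ except with probability $Ce^{-cn}$. In that case the Gaussian matrix has density at most $(Cn)^{r(d-r)/2}$. Its Frobenius norm is at most $\|\Psi(\theta)\|$. A ball of radius $t\rho$ in this dimension has volume at most $(Ct\rho/\sqrt d)^{r(d-r)}$. Multiplying the density by the volume proves the claim. ∎

**Lemma B.3 (Covering an algebraic set).** *Let $\mathcal Z\subset\mathbb R^M$ be the common zero set of polynomials of degree at most $D$, with $\dim\mathcal Z\le q$. For $K\ge1\ge\delta$, every subset of $\mathcal Z\cap B(0,K)$ contains a $\delta$-net of itself of size at most $(CD)^M(K/\delta)^q$. Here $C$ is absolute.*

*Proof.* Take a grid of closed cubes of side $\delta/\sqrt M$. A *flat* of codimension $i$ is obtained by fixing $i$ coordinates at grid values. The projection of $\mathcal Z$ onto any $q+1$ coordinates has measure zero. After a generic translation of the grid, $\mathcal Z$ therefore misses every flat of codimension greater than $q$.

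Consider a cube that meets $\mathcal Z\cap B(0,K)$, and choose a face of least dimension that meets $\mathcal Z$. Its affine hull $H$ is a flat of codimension at most $q$ that meets $B(0,2K)$. Since $\mathcal Z$ misses the relative boundary of the face, the face contains a whole connected component of $\mathcal Z\cap H$. Charge the cube to that component. Each component is charged at most $2^M$ times.

By Milnor (1964), a real zero set of polynomials of degree at most $D$ in $\mathbb R^M$ has at most $D(2D-1)^{M-1}$ components. By volume comparison, the number of flats of codimension $i\ge1$ that meet $B(0,2K)$ is at most
$$\binom Mi\Big(\frac{2\pi e}{i}\Big)^{i/2}\Big(\frac{3K\sqrt M}{\delta}\Big)^i\le C^M(K/\delta)^i.$$
Here we used $(M/i)^i\le e^M$. Sum over $i\le q$, and choose one point of the subset from each cube that it meets. ∎

### B.3 Proof of Theorem 3.1

Set $\delta=\ell^{-16r}$, so that $\rho_*=\delta\rho$. Since $n/d$ is large, $\log(1/\delta)\le\ell$. There are $2^r$ possible active sets, and we take a union bound over them. We write the proof for the full set, with $r\ge2$. For a smaller set, the same proof applies to the subnetwork with the same $\delta$. For a single neuron, $s_{\min}=1$.

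**Step 1: a polynomial approximation of $\bar\Psi$.** Let $\sigma$ be one of the activations, let $\hat\sigma_i$ be its normalized Hermite coefficients, and let $\sigma^D$ be its Hermite truncation at degree $D$. For $1\le p\le D/2$,
$$\|\sigma-\sigma^D\|^2\le\|\sigma'-(\sigma^D)'\|^2=\sum_{i>D}i\hat\sigma_i^2\le(2/D)^{p-1}\|\sigma^{(p)}\|^2\le D\,(2A^2p^2/D)^p .$$
Taking $p=\lfloor\sqrt D/(2A)\rfloor$ bounds this by $Ce^{-c\sqrt D}$.

In $\bar g_j=\mathbb E[(f_\theta-f^*)\sigma_j'(w_j^Tx)x]$, replace every activation by its truncation. This turns $\bar\Psi$ into a polynomial map $\mathcal P$ of degree at most $2D+2$ in $\theta$.

For a unit vector $e$, we have $\|(f_\theta-f^*)\,e^Tx\|\le C$. The Hermite recurrence gives $\|(\sigma_j^D)'(w_j^Tx)\,e^Tx\|\le C\sqrt D$. By Cauchy–Schwarz, $\|\mathcal P-\bar\Psi\|\le Ce^{-c\sqrt D}$ on $\Theta$. Since $\delta\rho\ge e^{-3\ell/2}$, the choice $D=\lceil C\ell^2\rceil$ yields
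$$\sup_\Theta\|\mathcal P-\bar\Psi\|\le\delta\rho. \tag{5}$$

**Step 2: a net of the graph.** Define
$$\mathcal Z=\{(\theta,\zeta):\ \det WW^T=0,\ \ \rho\zeta=\mathcal P(\theta)\}\subset\mathbb R^{r+2rd}.$$
The $r\times d$ matrices of rank less than $r$ form a set of dimension $(r-1)(d+1)$. Hence $\dim\mathcal Z\le(r-1)d+2r$.

Let $\mathcal Z_0$ be the part of $\mathcal Z$ with $\theta\in\Theta$ and $\|\zeta\|\le C_0$, for a large constant $C_0$. Lemma B.3 gives a deterministic $\delta$-net $\mathcal N\subset\mathcal Z_0$ with
$$|\mathcal N|\le(C\ell^2)^{3rd}\,\delta^{-(r-1)d-2r}.$$

**Step 3: reduction to the net.** Work on the event of Lemma B.1. Its two bounds on $\Delta$ also hold for $\Psi-\bar\Psi$, because the projections $I-w_jw_j^T$ are Lipschitz in $\theta$. The map $\bar\Psi$ is $C$-Lipschitz.

Suppose $\theta$ satisfies (1) and $s_{\min}(W)<\delta\rho$. Remove the smallest singular component of $W$ and renormalize the rows. This gives $\theta'\in\Theta$ with $\det W'W'^T=0$ and $\|\theta-\theta'\|\le2\delta\rho$.

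We have $\|\bar\Psi(\theta)\|\le\|\Psi(\theta)\|+C\rho\le C\rho$. By (5), $(\theta',\mathcal P(\theta')/\rho)\in\mathcal Z_0$. Let $(\theta_0,\zeta_0)\in\mathcal N$ be within $\delta$ of this point. Comparing first coordinates gives $\|\theta_0-\theta\|\le3\delta$. Comparing second coordinates and using (5) gives $\|\bar\Psi(\theta_0)-\bar\Psi(\theta)\|\le C\delta\rho$. Therefore
$$\|\Psi(\theta_0)\|\le\|\Psi(\theta)\|+C\delta\rho+C\rho\,\delta\log(1/\delta)\le C\delta\ell\rho .$$

**Step 4: the union bound.** By Lemma B.2, the probability that some point of $\mathcal N$ satisfies the last inequality is at most
$$|\mathcal N|\,(C\delta\ell)^{r(d-r)}+C|\mathcal N|e^{-cn}.$$
In the first term, the exponent of $\delta$ is $d-r^2-2r\ge d/2$. That term is thus at most
$$(C\ell^{7r}\delta^{1/2})^d=(C\ell^{-r})^d\le e^{-d}.$$
The second term is also at most $e^{-d}$, because $\log|\mathcal N|\le Cd\log\ell$ while $n=de^\ell$. This proves the bound on $s_{\min}$.

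**Step 5: inequality (2).** Let $c_j=\mathbb E\sigma_j''(Z)\ne0$. Then
$$\mathbb E[\nabla^2f_\theta]\,u=\sum_ja_jc_j(w_j^Tu)\,w_j.$$
This vector has squared norm at least $c\rho_*^2\sum_ja_j^2(w_j^Tu)^2$. On the other hand, $(u^T\nabla f_\theta(x))^2\le C\sum_ja_j^2(w_j^Tu)^2$ for every $x$. ∎

### B.4 Proof of Theorem 3.2

Let $H=\mathbb E\nabla^2\hat f$, which has rank at most $r$. Define
$$\hat H=\frac1N\sum_{i=1}^Ny_i'\,(x_ix_i^T-I).$$
Stein's identity gives $\mathbb E\hat H=H$. Bernstein's inequality and a net of the sphere give $\|\hat H-H\|_{\rm op}\le C\sqrt{d/N}$ with probability at least $1-e^{-d}$.

Let $E$ be spanned by the $r$ eigenvectors of $\hat H$ whose eigenvalues are largest in absolute value. For a unit vector $u\perp E$, Weyl's inequality gives $\|Hu\|\le2\|\hat H-H\|_{\rm op}$. By (2),
$$\mathbb E(u^T\nabla\hat f)^2\le Cd/(N\rho_*^2).$$

The matrix $\mathbb E[\nabla\hat f\,\nabla\hat f^T]$ has rank at most $r$. Let $\bar f=\mathbb E[\hat f\mid P_Ex]$. The Gaussian Poincaré inequality now gives
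$$\|\hat f-\bar f\|^2\le\mathbb E\|(I-P_E)\nabla\hat f\|^2\le\frac{Crd}{N\rho_*^2}=\frac{Crn\ell^{32r}}N.$$
For $C_\varepsilon$ large, it follows that $|L_S'(s)-\frac12\|s-\bar f\|^2|\le\varepsilon/8$ for all $s\in\mathcal S$.

Enlarge $E$ to a subspace $E'$ of dimension $r+m$. For any $s\in\mathcal S$, some orthogonal map fixes $E$ pointwise and moves the $m$ directions of $s$ into $E'$. This map preserves $\|s-\bar f\|$. Restricting to students on $E'$ therefore costs at most $\varepsilon/4$.

Students on $E'\cong\mathbb R^{r+m}$ form a totally bounded set that does not depend on $d$. A fixed finite list of them approximates every loss value to within $\varepsilon/4$. Evaluate the list on $d$ further examples and return its best member. By Hoeffding's inequality, this costs at most $\varepsilon/2$, except with probability $C_\varepsilon e^{-c_\varepsilon d}$. Counting each evaluation of a listed function as one operation, the total cost is $O(Nd^2)$. ∎

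### B.5 Proof of Corollary 3.3

Assume $\varepsilon\le1$ and put $\varepsilon_1=\varepsilon/20$. Let $\mathcal C_R$ be the closed convex hull of the functions $\pm R\tanh(w^Tx+b)$ with $\|w\|=1$ and $b\in[0,1]$.

**Approximating students.** These neurons span a dense subspace of $L^2(\mathcal N(0,I_m))$. To see this, let $q$ be orthogonal to all of them. Let $\mu_w$ be the image of the signed measure $q\,d\mathcal N(0,I_m)$ under $x\mapsto w^Tx$. The analytic function $b\mapsto\int\tanh(t+b)\,d\mu_w(t)$ vanishes on $[0,1]$, hence everywhere. Differentiate in $b$. Since the Fourier transform of $\operatorname{sech}^2$ has no zeros, $\mu_w=0$. This holds for all $w$, so $q=0$.

By total boundedness, there is $R_0\ge1$, independent of $d$, such that every $s\in\mathcal S$ is within $\varepsilon_1$ of some $\tilde s\in\mathcal C_{R_0}$.

**The architecture.** Take $R=R_0/\varepsilon_1$ and $b_j=j/r$. By Maurey's sampling argument (Barron, 1993), each element of $\mathcal C_R$ is within $R/\sqrt p$ of the set of averages of $p$ generators. For $r\ge p$, their biases can be moved to distinct points $b_j$ at a further cost of $Rp/r$. Choose $p$ and then $r$ so that the total is at most $\varepsilon_1^2$.

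**Comparing the objectives.** Let $f_0$ be the projection of $f^*$ onto $\mathcal C_R$, so that $\|f^*-f_0\|\le1$. Since $\pm(R/R_0)\tilde s\in\mathcal C_R$, the optimality of $f_0$ gives
$$\frac R{R_0}\,|\langle f^*-f_0,\tilde s\rangle|\le\langle f^*-f_0,f_0\rangle\le\frac14 .$$
The teacher lies in $\mathcal C_R$ and minimizes $L_T^n$. By convexity and Lemma B.1, for $n/d$ large,
$$\|\hat f-f_0\|^2\le\|\hat f-f^*\|^2-\|f_0-f^*\|^2\le3\varepsilon_1^2+C\rho\le4\varepsilon_1^2.$$

Together these bounds give $|\langle s,f^*-\hat f\rangle|\le4\varepsilon_1$ for all $s\in\mathcal S$. Up to an additive constant, $L_S(s)-L_S'(s)$ equals $-\langle s,f^*-\hat f\rangle$. Hence an $\varepsilon/2$-minimizer of $L_S'$ is an $\varepsilon$-minimizer of $L_S$. Theorems 3.1 and 3.2, with $n/d$ constant, supply one. ∎

## C DEFERRED PROOFS FOR SECTION 4

### C.1 Examples

Given $k_0\ge3$, take $\sigma_j=\tanh(\cdot+j)$ for $j\le k_0$. Requiring the Hermite coefficients of $\sum_ja_j^*\sigma_j$ to vanish in degrees $1,\dots,k_0-1$ imposes $k_0-1$ linear equations. These have a nonzero solution. Delete the neurons with $a_j^*=0$ and rescale so that $\|a^*\|_1=1/2$. By Assumption 2.2, $\phi$ is not constant. Thus Assumptions 2.1 and 4.1 hold with $R=1$, $\nu=1/2$, and $k\ge k_0$.

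For any target, $F(t)=\sum_i\hat\phi_i\hat\psi_it^i$. Since $\sum_ii|\hat\phi_i\hat\psi_i|\le\|\phi'\|\|\psi'\|$, we have
$$|F'(t)|\le C|t|^{k-1}\qquad\text{on }[-1,1]. \tag{6}$$
For $\psi=\phi+\tau\cos$, we get $\mathbb E\psi'(Z)=0$ and $\mathbb E\psi''(Z)=-\tau e^{-1/2}$. Also $F'(t)\ge(k\hat\phi_k^2-C\tau)t^{k-1}$ on $[0,1]$. This verifies Assumption 4.2 for small $\tau>0$.

### C.2 The Empirical Teacher

Write $\hat\theta=(a,W)$, $P=I-vv^T$, and $U=\operatorname{span}(v,w_1,\dots,w_r)$.

**Lemma C.1.** *Let $d\ge C$ and $n\ge Cd$. With probability at least $1-Ce^{-cd}$, every empirical teacher satisfies*
$$\|\hat\theta-\theta^*\|\le C\rho,\qquad s_{\min}(WP)\ge c\rho,\qquad c\rho\le\|\hat f-f^*\|\le C\rho .$$

*Proof.* The excess risk is $\mathcal E(\theta)=\frac12\|f_\theta-f^*\|^2$. Differentiating a linear relation in a generic direction shows that the functions $\sigma_j(w^Tx)$ are linearly independent. Since every $a_j^*\ne0$, the only zero of $\mathcal E$ on $\Theta$ is $\theta^*$.

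Along a tangent direction $(\alpha,\omega_1,\dots,\omega_r)$ with $\omega_j\perp v$, the Hessian of $\mathcal E$ at $\theta^*$ is
$$\Big\|\sum_j\alpha_j\sigma_j\Big\|^2+\sum_{i,j}a_i^*a_j^*\,\Gamma_{ij}(\mathbf 1v^T)\,\omega_i^T\omega_j.$$
This is positive definite by independence and (4).

Any $\theta$ can be rotated, keeping $v$ fixed, into a fixed subspace of dimension $r+1$. Compactness there gives a dimension-free $c_*>0$ with the following property. If $\mathcal E(\theta)\le2c_*$, then $\|a\|_1<R$, and both $\|f_\theta-f^*\|$ and the norm of the Riemannian gradient of $\mathcal E$ are at least $c\|\theta-\theta^*\|$.

By Lemma B.1, an empirical teacher has $\mathcal E(\hat\theta)\le2c_*$, and its population gradient has norm at most $C\rho$. This proves the first claim. In particular, every $|a_j|\ge c$.

For the second claim, let $Y(\theta)$ be the matrix with rows $P(g_j-\bar g_j)(\theta)$. Condition on all $(v^Tx_i,y_i)$. In a basis of $v^\perp$, the matrix $Y(\theta^*)$ has $d-1$ independent $\mathcal N(0,\Sigma/n)$ columns. Here $\Sigma=\frac1n\sum_is_is_i^T$, with $s_i$ as in Lemma B.2.

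Since $\operatorname{Var}(y\mid x)\ge\nu$, we have $\mathbb E\Sigma\succeq\nu\kappa I$. Hoeffding's inequality and the standard singular value bound for Gaussian matrices give $s_{\min}(Y(\theta^*))\ge c\rho$ with probability at least $1-Ce^{-cd}$. Lemma B.1 gives $\|Y(\hat\theta)-Y(\theta^*)\|\le C\rho^2\log(1/\rho)$. Since $\rho$ is small, $s_{\min}(Y(\hat\theta))\ge c\rho$.

Stationarity gives $g_j(\hat\theta)=\mu_jw_j$ with $|\mu_j|\le C$. By Stein's identity, $\bar g_j(\hat\theta)$ is a linear combination of $v,w_1,\dots,w_r$ with bounded coefficients. Hence $Y(\hat\theta)=BWP$ for an $r\times r$ matrix $B$ with $\|B\|_{\rm op}\le C$. It follows that $s_{\min}(WP)\ge c\rho$.

Finally, $\|\hat f-f^*\|$ is comparable to $\|\hat\theta-\theta^*\|$, which is at least $s_{\min}(WP)$. This gives the third claim. ∎

From now on, fix a teacher that satisfies Lemma C.1.

### C.3 The Student's Landscape

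Let $K_j(t)=\mathbb E[\sigma_j(Z)\psi(Z_t)]$. For $p\le3$, we have $K_j^{(p)}(t)=\mathbb E[\sigma_j^{(p)}(Z)\psi^{(p)}(Z_t)]$. Thus these derivatives are bounded, $K_j'(0)=0$, and $K_j''(0)\ne0$. Also $F=\sum_ja_j^*K_j$. By Stein's identity, the conditional mean of $G_t$ given the past is
$$(I-u_tu_t^T)\,h(u_t),\qquad\text{where}\quad h(u)=\sum_ja_jK_j'(w_j^Tu)\,w_j\in U.$$

**Lemma C.2.** *There is a matrix $Q=\lambda_+e_+e_+^T+\lambda_-e_-e_-^T$, with $e_+,e_-\in U$ orthonormal and $v\in\operatorname{span}(e_+,e_-)$, such that for a constant $c_1\in(0,1)$,*
$$c_1\rho\le\lambda_+\le C\rho,\qquad-C\rho\le\lambda_-<0,\qquad v^Te_\pm\ge c_1.$$
*For all unit vectors $u$,*
$$\|h(u)-F'(v^Tu)\,v-Qu\|\le C\rho\,(\rho+\|P_Uu\|)\,\|P_Uu\|. \tag{7}$$

*Proof.* Define
$$Q_1=\sum_jK_j''(0)\,(a_jw_jw_j^T-a_j^*vv^T),\qquad R_j(t)=K_j'(t)-K_j''(0)t.$$
Then
$$h(u)-F'(v^Tu)v-Q_1u=\sum_j\big[a_jR_j(w_j^Tu)\,w_j-a_j^*R_j(v^Tu)\,v\big].$$
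We have $|R_j(t)|\le Ct^2$, $|R_j'(t)|\le C|t|$, and $|(w_j-v)^Tu|\le C\rho\|P_Uu\|$. The right side therefore has norm at most $C\rho\|P_Uu\|^2$.

By Lemma C.1, $\|Q_1\|_{\rm op}\le C\rho$ and $\|PQ_1P\|_{\rm op}\le C\rho^2$. So (7) holds for $Q=Q_1-PQ_1P$.

Write $PQ_1v=\beta e$, with $e$ a unit vector and $\beta\ge0$. This vector equals $\sum_jK_j''(0)a_j(w_j^Tv)Pw_j$, whose coefficients are bounded away from zero. Lemma C.1 gives $\beta\ge c\rho$.

The matrix $Q$ is supported on $\operatorname{span}(v,e)$, where it equals $\begin{pmatrix}\alpha&\beta\\\beta&0\end{pmatrix}$ with $|\alpha|,\beta\le C\rho$. Its eigenvalues have product $-\beta^2$ and are at most $C\rho$ in absolute value. They therefore have opposite signs, and both have order $\rho$. The eigenvectors are proportional to $\lambda_\pm v+\beta e$. Choosing their signs gives $v^Te_\pm\ge c_1$. ∎

### C.4 Proof of Theorem 4.1

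**Removing the normalization.** Let $\xi_t$ be $G_t$ minus its conditional mean, and let $\pi_t=u_t^Th(u_t)$. Then
$$u_t+\eta G_t=(1-\eta\pi_t)u_t+\eta\,(h(u_t)+\xi_t).$$
It follows that $u_t=z_t/\|z_t\|$, where $z_0=u_0$ and
$$z_{t+1}=z_t+\eta_t\,(h(u_t)+\xi_t),\qquad\eta_t=\frac{\eta\|z_t\|}{1-\eta\pi_t}.$$

Put $B=3+24/\sqrt\varepsilon$ and define
$$M_t=\sum_{s<t}\eta_s\xi_s\mathbf 1\{\|z_s\|\le B\},\qquad p_t=P_Uu_0+\sum_{s<t}\eta_sh(u_s)\in U.$$
As long as $\|z_s\|\le B$ for all $s<t$,
$$z_t=p_t+M_t+(I-P_U)u_0. \tag{8}$$
The inductions below maintain this norm bound.

**The good event.** There are constants $c_0,C_0$ such that, with probability at least $0.22$,
$$e_+^Tu_0\ge c_0/\sqrt d,\qquad e_-^Tu_0\ge0,\qquad\|P_Uu_0\|\le C_0/\sqrt d.$$

Let $\gamma\le\min\{1,c_0c_1\}/4$ be a small constant, and let $T_0=C_1\log d/(\eta\mu)$. Both $\gamma$ and $C_1$ are fixed below, independently of $\eta$. We have
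$$\mathbb E\|M_{T_0}\|^2\le CB^2\eta^2dT_0,\qquad\mathbb E\|P_UM_{T_0}\|^2\le CB^2\eta^2T_0,\qquad\eta^2dT_0=C_1c_\varepsilon.$$
For $c_\varepsilon$ small, Doob's inequality gives, with probability at least $0.99$,
$$\max_{t\le T_0}\|M_t\|\le\gamma,\qquad\max_{t\le T_0}\|P_UM_t\|\le\gamma/\sqrt d.$$
We work on the intersection of these events, which has probability at least $1/5$. There, (8) gives $1/2\le\|z_t\|\le\|p_t\|+2$, so $\eta_t\ge\eta/4$.

**Phase 1: leaving the plateau.** Let $X_t=e_+^Tp_t$ and $J=\max\{C_0/c_0,1/c_1\}$. Fix a small constant $\zeta\le1/(2J+2)$. We show by induction that, up to and including the first time $X_t>\zeta$,
$$X_t\ge c_0/\sqrt d,\qquad e_-^Tp_t\ge-c_1X_t/2,\qquad\|p_t-X_te_+\|\le JX_t. \tag{9}$$
These inequalities hold at $t=0$. Assume they hold at $t$, and that $X_t\le\zeta$.

Then $\|z_t\|\le3$. Expanding $v$ in the basis $e_\pm$ gives $v^Tp_t\ge c_1X_t/2$. Hence $v^Tz_t\ge c_1X_t/4$, and
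$$F_t':=F'(v^Tu_t)\ge cX_t^{k-1}.$$
Also $\|P_Uu_t\|\le CX_t$. By (7) and (8),
$$h(u_t)=F_t'\,v+\frac{Qp_t}{\|z_t\|}+\mathrm{err}_t,\qquad\|\mathrm{err}_t\|\le C\rho\,(\rho+\zeta+\gamma)X_t\le\frac{c_1\lambda_+X_t}{12}.$$
The last step fixes $\zeta$ and $\gamma$, and uses that $\rho$ is small.

For large $d$, the matrix $I+\eta_tQ/\|z_t\|$ has eigenvalues in $[0,1]$ on $e_+^\perp$. Therefore
$$
\begin{aligned}
X_{t+1}&\ge X_t+\eta_t\,(c_1F_t'+\lambda_+X_t/4),\\
e_-^Tp_{t+1}&\ge-c_1X_t/2-\eta_tc_1\lambda_+X_t/12\ \ge\ -c_1X_{t+1}/2,\\
\|p_{t+1}-X_{t+1}e_+\|&\le JX_t+\eta_t\,(F_t'+\lambda_+X_t/12)\ \le\ JX_{t+1}.
\end{aligned}
$$
This proves (9) at time $t+1$.

Since $X_t\ge c_0/\sqrt d$, the first line also gives $X_{t+1}\ge(1+c\eta\mu)X_t$. So $X_t$ exceeds $\zeta$ within $C\log d/(\eta\mu)$ steps. Each step moves $p_t$ by at most $C\eta\le\zeta$. At the end of this phase, $\|p_t\|\le1$ and $v^Tp_t\ge c_1\zeta/2$.

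**Phase 2: alignment.** Let $m_t=v^Tp_t$ and $q_t=\|Pp_t\|$. We maintain
$$m_t\ge c_1\zeta/2,\qquad q_t\le1+\sqrt\varepsilon\,m_t/4,$$
up to and including the first time $m_t\ge12/\sqrt\varepsilon$.

Before that time, these bounds give $\|z_t\|\le3+2m_t\le B$. For large $d$, they also give $v^Tz_t\ge m_t/2$. Thus $v^Tu_t$ is bounded below by a constant, and $F_t'\ge c_2$ for a constant $c_2>0$.

By Lemma C.2, $\|h(u_t)-F_t'v\|\le C\rho$. This is at most $c_2\sqrt\varepsilon/8$, because $n\ge C_\varepsilon d$. Hence
$$m_{t+1}-m_t\ge\eta_tc_2/2,\qquad q_{t+1}-q_t\le\eta_tc_2\sqrt\varepsilon/8\le\sqrt\varepsilon\,(m_{t+1}-m_t)/4 .$$
The bounds persist, and the phase ends within $C/(\eta\sqrt\varepsilon)$ steps. At its end,
$$\tan\angle(z_t,v)\le\frac{q_t+2}{m_t/2}\le\sqrt\varepsilon,$$
so $v^Tu_t\ge1-\varepsilon$.

Choose $C_1$ so that both phases fit within $T_0$ steps. Then $T_\varepsilon\le C_\varepsilon d\log^2d/\mu^2$, and $d/\mu^2\le\min\{n,d^{k-1}\}$. ∎

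### C.5 Proof of Theorem 4.2

For the population teacher or the true labels, read $\rho=0$, $\hat f=f^*$, and $U=\operatorname{span}(v)$ throughout. Put
$$L=\log d,\qquad\omega=\frac{C_1L}{\sqrt d},\qquad T_1=\frac{c_3\,d}{L(\rho+\omega^{k-2})^2}\le d^k,$$
with $C_1$ large and $c_3$ small. We show that $\|P_Uu_t\|\le\omega$ for all $t\le T_1$. Since $\omega<1/2$, this proves the theorem.

Let $\eta^{(t)}\le d^{-1/2}$ be the step sizes. We now write $u_t=z_t/\|z_t\|$ with
$$z_0=u_0,\qquad z_{t+1}=z_t+\eta_tG_t,\qquad\eta_t=\eta^{(t)}\|z_t\|.$$
Since $G_t\perp z_t$, we have $\|z_t\|^2=1+\sum_{s<t}\eta_s^2\|G_s\|^2$. Define $S_t=1/d+\sum_{s<t}\eta_s^2$.

**A martingale bound.** Let $D_s$ be conditionally $C$-subgaussian martingale differences, let $\beta_s$ be predictable, and let $V_t=V_0+\sum_{s<t}\beta_s^2$ for a fixed $V_0>0$. With probability at least $1-d^{-2}$,
$$\Big|\sum_{s<t}\beta_sD_s\Big|\le C\sqrt{LV_t}\qquad\text{whenever }V_t\le V_0\exp(d^{k+1}). \tag{10}$$
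To prove this, apply Ville's inequality at level $d^{k+4}$ to the supermartingales $\exp(\lambda\sum\beta_sD_s-C\lambda^2\sum\beta_s^2)$. Take $\lambda=\pm\sqrt{L/(2^iV_0)}$ for $0\le i\le2d^{k+1}$, and use the index $i$ with $2^iV_0\le V_t<2^{i+1}V_0$.

Except with probability $d^{-2}$, we have $\|P_Uu_0\|\le L/\sqrt d$ and $\|x_t\|\le2\sqrt d$ for all $t\le T_1$. Then $\|z_t\|\le C^t$, so the restriction on $V_t$ in (10) holds in both applications below.

Fix $t\le T_1$, and suppose that $\|P_Uu_s\|\le\omega$ for all $s<t$.

**The noise does not vanish.** Let $\chi_s=(y_s'-\psi(u_s^Tx_s))\psi'(u_s^Tx_s)$. Replace $u_s$ by a unit vector orthogonal to $U$ at distance at most $2\omega$. This changes the conditional second moment of $\chi_s$ by at most $C\omega$. It also makes $\hat f(x_s)$ independent of the argument of $\psi$. By Jensen's inequality, the conditional second moment of $\chi_s$ is at least
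$$\inf_{b\in\mathbb R}\mathbb E\big[(b-\psi(Z))^2\psi'(Z)^2\big]-C\omega\ \ge\ c.$$
The infimum is positive because $\psi$ is not constant.

Since $\chi_s$ is bounded and $\|(I-u_su_s^T)x_s\|^2$ concentrates near $d$, the indicator $I_s=\mathbf 1\{\|G_s\|^2\ge cd\}$ has conditional mean at least $c$. Apply (10) to the centered $I_s$, with $\beta_s=\eta_s^2$ and $V_0=d^{-2}$. Because $\eta_s^2\le\|z_t\|^2/d$, we have $V_t\le S_t\|z_t\|^2/d$. Thus
$$\frac{\|z_t\|^2}d\ge cS_t-C\sqrt{LS_t\,\frac{\|z_t\|^2}d},\qquad\text{so}\qquad S_t\le\frac{CL\|z_t\|^2}d. \tag{11}$$

**The overlap stays small.** By (6) and Lemma C.2, the conditional mean of $G_s$ has norm at most $C(\rho+\omega^{k-2})\omega$. Also $\sum_{s<t}\eta_s\le\sqrt{tS_t}$. Apply (10) to each of the at most $r+1$ coordinates of $P_U\xi_s$, with $\beta_s=\eta_s$ and $V_0=1/d$. This gives
$$\|P_Uz_t\|\le\|P_Uu_0\|+C\sqrt{LS_t}+C(\rho+\omega^{k-2})\,\omega\sqrt{tS_t}.$$
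Divide by $\|z_t\|\ge1$ and use (11):
$$\|P_Uu_t\|\le\frac{CL}{\sqrt d}+C(\rho+\omega^{k-2})\,\omega\sqrt{\frac{tL}d}\le\Big(\frac C{C_1}+C\sqrt{c_3}\Big)\omega\le\omega.$$
This closes the induction. The total failure probability is at most $Cd^{-2}\le1/d$. ∎

### C.6 Proof of Theorem 4.3

Let $O$ be uniform on $SO(d)$. Decompose
$$\hat f=\mathbb E\hat f+\phi_v+\epsilon,\qquad\phi_v(x)=\phi(v^Tx)-\mathbb E\phi(Z),$$
so that $\epsilon$ is the centered error of the teacher. For the population teacher and the true labels, $\epsilon=0$. Fix a query $q$. We show that each of the last two terms, after rotation, contributes at most $\tau/2$ to the answer, except with probability $d^{-K-2}$.

**The teacher's error.** By Lemma C.1, $\|\epsilon\|\le C\rho$. The gradient $\nabla\epsilon$ takes values in $U$ and has $L^4$ norm at most $C\rho$. For any skew-symmetric matrix $\Omega$, Hölder's inequality gives
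$$\|\nabla\epsilon(x)^T\Omega x\|\le C\rho\|\Omega\|_F.$$
Hence $O\mapsto\langle q,\epsilon\circ O\rangle$ is $C\rho$-Lipschitz on $SO(d)$.

A $1$-Lipschitz function on $SO(d)$ deviates from its mean by more than $t$ with probability at most $2e^{-cdt^2}$ (Gromov and Milman, 1983). Our function is therefore within $C_K\rho\sqrt{\log d/d}=C_K\sqrt{\log d/n}$ of its mean, with the required probability.

The square of that mean is at most $\|\mathbb E_O[\epsilon\circ O]\|^2=\mathbb E_O\langle\epsilon,\epsilon\circ O\rangle$. The degree-one Hermite component averages to zero. A component of degree $i\ge2$ is a tensor in $U^{\otimes i}$, so it contributes at most its squared norm times $\|P_UOP_U\|_{\rm op}^2$. Since $\mathbb E\|P_UOP_U\|_F^2\le(r+1)^2/d$, the mean is at most $C/\sqrt n$ in absolute value.

**The target.** After rotation, $v$ is uniform on the sphere. For unit vectors $v,v'$, we have $|\langle\phi_v,\phi_{v'}\rangle|\le|v^Tv'|^k$. Let $p$ be the measure of the set $\mathcal A=\{v:\langle q,\phi_v\rangle>\tau/2\}$. Since $\Pr[|v^Tv'|>\sqrt{t/d}]\le2e^{-t/2}$, for every $t>0$,
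$$\Big(\frac{\tau p}2\Big)^2\le\Big\|\int_{\mathcal A}\phi_v\,dv\Big\|^2\le p^2(t/d)^{k/2}+2pe^{-t/2}.$$
Take $t$ to be a large multiple of $\log d$, and take $C_K$ so that $\tau^2\ge8(t/d)^{k/2}$. Then
$$p\le16e^{-t/2}/\tau^2\le d^{-K-2}/2.$$
The same argument applies to $-q$.

**The oracle.** Let the oracle answer $\mathbb E\hat f\cdot\mathbb Eq$ whenever that answer is valid. This value does not depend on $O$. Fix the algorithm's randomness, and consider the queries it makes when it always receives this answer. By a union bound, all these answers are valid except with probability $2d^{-2}$.

When they are all valid, the algorithm outputs a fixed vector $u$ that does not depend on $O$. For this vector, $\Pr[v^Tu\ge1/2]\le e^{-d/8}$. The success probability is thus at most $2d^{-2}+e^{-d/8}\le1/d$. ∎
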